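# Random Tree-Structured Arithmetic Circuits can be Reconstructed Efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time algorithm that reconstructs random arithmetic circuits of unbounded fanin, fanout and depth from blackbox access to their output.

The gates of our circuits come in layers of width $w$. The layers sit on the $d$ nodes of an unknown tree, and the addition gates are weighted by affine forms with random integer coefficients. Every polynomial family in VP has polynomial-size circuits of this shape, and when the tree is a path they are algebraic branching programs. For a path, and for a uniformly random binary tree, the algorithm needs only $n\ge (w\log d)^{C}$ variables and runs in time $(nwd)^{O(1)}$. It outputs an equivalent circuit with the same tree and width. For random branching programs with more edges than variables, the best previous running time was exponential in the width.

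The algorithm rests on a localization phenomenon. At a random zero of the output polynomial, the direction of the gradient reveals a small neighbourhood of a single node, however large the circuit is.

## 1 Introduction

A reconstruction algorithm is given a blackbox for a polynomial $f$ and must find a small circuit computing it. Since the worst case appears hopeless, Gupta, Kayal and Qiao [GKQ14] asked what can be done when the hidden computation is random. They reconstructed random formulas on a complete binary tree whose addition gates have fanin two. They pointed out that the running time deteriorates quickly with the fanin, and that fixing the tree is a restriction. In this paper we allow large fanin, an unknown tree, and the reuse of intermediate results.

**The model.** Let $\mathcal T$ be a tree with $d\ge3$ nodes and maximum degree at most three, and let $w\ge2$. A *tree circuit* of width $w$ has at each node $k$ a tensor $X_k(x)$, with one index in $[w]$ for each edge at $k$. The entries of these tensors, called *labels*, are affine forms in $x=(x_1,\dots,x_n)$. The circuit computes
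$$f(x)=\sum_{\sigma:E(\mathcal T)\to[w]}\ \prod_k X_k(x)[\sigma|_k].$$
Once the tree is rooted, a node whose children compute vectors $u,u'$ computes the $w$ gates
$$\sum_{a,b\in[w]}X_k(x)[a,b,c]\cdot u_a\cdot u'_b\qquad(c\in[w]).$$
A path gives the algebraic branching program (ABP) $X_1X_2\cdots X_d$. Tree circuits are a normal form for VP (Proposition 6).

**The distribution on input instances.** A *random* tree circuit on $\mathcal T$ has every coefficient of every label drawn independently and uniformly from $\{-N,\dots,N\}$, for any fixed $N\ge1$.

**Previous works.** The closest result is that of Kayal, Nair and Saha [KNS19]. They reconstruct random ABPs over $\mathbb F_q$ with $n\ge4w^2$ in time $(d^{w^3}n\log q)^{O(1)}$. The exponential cost comes from finding the spans of the first and last layers.

Polynomial time is known when all the labels are linearly independent, both for ABPs [KNST18] and for formulas [GST23]. It is also known for read-once determinants [ACG+26]. In these results the size is polynomially bounded in $n$. The algorithms of [KS19, GKS20, BGKS22] allow large fanin, but only at constant depth.

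**Our contribution.** Let $B(k,r)$ be the ball of radius $r$ about $k$ in $\mathcal T$. For an absolute constant $C_0$, put
$$L=\lceil C_0\,w\log(nd)\rceil,\qquad M\ge w^3\max\Big\{L,\ \max_k|B(k,4L)|\Big\}.$$
Thus $M$ bounds the size of a *local* piece of the circuit. The algorithm is given $n,d,w,M$ and a bound on the bit length of the coefficients. It is not given $\mathcal T$.

**Theorem 1.** *There are a constant $C$ and a randomized algorithm with the following property. Let $\mathcal T$ be any tree as above and let $n\ge M^C$. For all but an $e^{-\sqrt n}$ fraction of the random tree circuits on $\mathcal T$, the algorithm, given a blackbox for $f$, outputs with high probability a tree circuit over $\mathbb Q$ of width $w$ on $\mathcal T$ that computes $f$. It uses $(nwd\log 2N)^{O(1)}$ bit operations.*

**Corollary 2.** *There is a constant $C'$ such that, for $n\ge(w\log d)^{C'}$, the following can be reconstructed in polynomial time with high probability:*

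1. *random ABPs of width $w$ and length $d$;*
2. *random tree circuits of width $w$ on a uniformly random binary tree with $d$ nodes.*

The randomness of the circuit is used only through the following condition.

**Definition 3.** *A tree circuit is $\mu$-incoherent if, after each tensor is multiplied by a suitable positive scalar, the coefficient vectors $\ell_e$ of the labels satisfy $|\langle \ell_e,\ell_{e'}\rangle-\delta_{ee'}|\le\mu$ for all $e,e'$.*

**Theorem 4.** *There is a constant $c$ such that every $M^{-c-1}$-incoherent tree circuit over $\mathbb Q$ can be reconstructed, with the same tree and width, in randomized time polynomial in $n,w,d$ and the bit length of its coefficients.*

**Remark 5.**

1. **Size.** In Corollary 2 the width may be $n^{\Omega(1)}$ while the size is as large as $2^{n^{\Omega(1)}}$. Coefficients in $\{-1,0,1\}$ suffice.
2. **Limitations.** The constants are large, and we do not reach the range $n\ge4w^2$ of [KNS19]. The algorithm uses absolute values, so it says nothing about finite fields. On a complete binary tree one ball covers everything, so the theorem of [GKQ14] is not a special case of ours.

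## 2 Basic Idea and Approach

The algorithm of [GKQ14] computes a component of codimension four of the singular locus of $f$. For fanin $w$ the analogous component has codimension $2w$, and the cost of that approach is exponential in $w$. We look instead at random *smooth* points of the hypersurface $f=0$. These are found by solving univariate equations.

Let $V_k$ be the span of the labels at $k$. Our main task is to find $V_i$ for every leaf $i$. Four questions arise.

**(Q1) How can one node be seen when the labels far outnumber the variables?** The gradient of $f$ has a contribution from every node. However, a product of $L$ random $w\times w$ matrices is nearly of rank one. This makes $f$ close to a ratio of products of local polynomials. Every zero of $f$ on a random line is therefore near a zero of a local polynomial, and we show that it inherits the normal of that polynomial.

**(Q2) How is a leaf recognized?** We keep only the normals that correlate with one fixed normal. Their statistics are those of a small circuit with orthonormal labels. In such a circuit the projectors onto the leaf spaces span the kernel of a quadratic form that we can estimate.

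**(Q3) How is an approximation made exact?** We rescale the variables so as to magnify the error, and then halve the error by least squares.

**(Q4) How are the internal nodes found?** Differentiating $f$ where a leaf vanishes removes a known branch. The next node then becomes a leaf of a smaller circuit.

The approximate factorization is a version for trees of the avalanche principle of Goldstein and Schlag [GS01], who also used that principle to count zeros [GS08]. We arrange it as a telescoping product, as in correlation decay algorithms [Wei06]. The kernel in (Q2) is a local, approximate form of Kayal's Lie algebra method [Kay12]. Differentiating where the end layers vanish is an idea from [KNS19].

**Organization.** Section 3 sets up notation and Section 4 answers (Q1). Section 5 answers (Q2) and (Q3). Section 6 answers (Q4) and proves the theorems.

## 3 Preliminaries

### 3.1 Tree circuits

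The following fact is known (cf. [CDM16]) and is not used later.

**Proposition 6.** *A polynomial of degree $\delta$ with a circuit of size $s$ has a tree circuit of width $(s\delta)^{O(1)}$ on every tree that contains a subdivision of the complete binary tree of a suitable depth $O(\log\delta)$.*

*Proof.* By [VSBR83] we may assume $O(\log\delta)$ levels, each a quadratic function of the previous one. Compute each level as a bilinear function of two copies of the previous level. The remaining nodes pass their input on or supply constants. □

A random binary tree contains such a subdivision of depth $\Omega(\log d)$ with high probability [DK95].

By homogenizing as in [GKQ14], we assume from now on that the labels are linear forms, scaled as in Definition 3.

For a connected set $S$ of nodes, $f_S$ is the circuit on $S$ obtained by fixing the index of every edge leaving $S$ to $1$. If one such edge is left free, we get a vector of $w$ polynomials, the *message* of $S$ along that edge. We write $W(k,r)$ for the span of the labels in $B(k,r)$.

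All exponents in $M^{O(1)}$ are absolute, and $c$ is chosen large compared with them. Put
$$\varepsilon=(Mnd)^{-10c},\qquad \theta=e^{-L/4w}.$$
We may assume $M\le w^3\max(L,d)$, and incoherence gives $w\le n$. Hence, after fixing $c$, we can choose $C_0$ so that $\theta\le\varepsilon^{60}$. We keep the same $L,M,\varepsilon$ when passing to smaller circuits.

### 3.2 Roots on a random line

Gaussians are standard complex Gaussians unless stated otherwise. Labels and gradients are row vectors. A *random line* is
$$x(t)=(a+tb)/\sqrt{1+|t|^2}\qquad(t\in\mathbb C),$$
where $a,b\in\mathbb C^n$ are independent Gaussians. Each $x(t)$ is Gaussian.

A *root* of $f$ is a pair $(x,g)$, where $x=x(t)$ is a zero of $f$ and $g$ is the unit gradient of the irreducible factor vanishing there. We normalize the phase by $gb>0$ and call $g$ the *normal*. For a function $\varphi$ that is invariant under the phases of $x$ and $g$, put
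$$\langle\varphi\rangle_f=\mathbb E\sum_{\text{roots}}\varphi(x,g),$$
where roots are counted with multiplicity. Let $\operatorname{ramp}(s)$ be $0$ for $s\le1$, be $1$ for $s\ge2$, and be linear in between.

The averages used below have polynomially bounded variance. Sampling therefore estimates them to any inverse polynomial accuracy.

Polynomially many bits of precision suffice for this. Indeed, [KT90] gives blackboxes for the irreducible factors of $f$, and interpolation gives their gradients and their values at complex points. On the line, the leading coefficient and discriminant of each factor are nonzero polynomials in $(a,b)$ of polynomial degree and bit length. They exceed $2^{-\mathrm{poly}}$ in modulus except with exponentially small probability [CW01]. The roots and normals are then stable under rounding $(a,b)$ to polynomially many bits, and can be computed in polynomial time [Pan02].

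### 3.3 Two Gaussian estimates

**Lemma 7.** *Let $a,b$ be independent complex Gaussians with covariance $I+E$, where $\|E\|_F\le1/2$. Let the subscript $0$ refer to $E=0$. Then for every event $\mathcal E$ and function $\varphi$,*
$$\Pr[\mathcal E]\le\sqrt{2\Pr\nolimits_0[\mathcal E]},\qquad |\mathbb E\varphi-\mathbb E_0\varphi|\le2\|E\|_F\,(\mathbb E_0|\varphi|^2)^{1/2}.$$

*Proof.* The ratio of the densities has second moment $\det(I-E^2)^{-2}\le1+4\|E\|_F^2$. Apply Cauchy–Schwarz. □

**Lemma 8.** *Let $P=G_l\cdots G_1$ be a product of independent Gaussian matrices with $w$ rows each, and let $p,q$ be unit vectors. Then*
$$\mathbb E\frac{|Pp\wedge Pq|}{|Pp|^2}\le e^{-l/4w},\qquad \mathbb E\sin\angle(Pp,Pq)\le e^{-l/4w},\qquad \mathbb E\frac{|Pq|}{|Pp|}\le5w.$$

*Proof.* We use the standard Gram–Schmidt computation [New86]. After $j$ steps write $q_j=\lambda_jp_j+q_j^\perp$ and $R_j=|q_j^\perp|/|p_j|$. Then
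$$R_{j+1}=R_j\sqrt{\xi_{w-1}/\xi_w},\qquad \lambda_{j+1}=\lambda_j+R_j\,\zeta/\sqrt{\xi_w},$$
where $\zeta$ is Gaussian, $\xi_m$ is Gamma distributed with shape $m$, and all three are fresh and independent. Watson's inequality $\Gamma(z+1)^2\ge(z+\frac14)\Gamma(z+\frac12)^2$ [Wat59] gives
$$\mathbb E\sqrt{\xi_{w-1}/\xi_w}=\frac{\Gamma(w-\frac12)^2}{\Gamma(w-1)\Gamma(w)}\le1-\frac1{4w}.$$
The first quantity in the lemma is $R_l$. The second is the geometric mean of $R_l$ and its analogue with $p,q$ exchanged. The third has mean at most $\mathbb E(|\lambda_l|+R_l)\le1+\sum_j\mathbb ER_j\le1+4w$. □

## 4 Localization of normals

In this section the circuit is $\mu$-incoherent, for some $\mu$ with $M^{-c}\le\mu\le M^{-3}$.

### 4.1 An approximate factorization

Put $K=\varepsilon^{-25}$, $\Lambda=25dw^3$ and $\beta=1/(100\Lambda^2K)$. Note that $Kdw\theta\le\beta/100$.

Let $S$ be connected, with one free edge that we regard as its top. For $k\in S$, let $u_k$ be the upward message of $k$ and its descendants. Let $u_k^{(r)}$ be the message of only those at distance less than $r$ from $k$.

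**Lemma 9.** *At a Gaussian point $x$, except with probability $O(d/\sqrt K)$, every $u_k$ is nonzero and $\sin\angle(u_k,u_k^{(L)})\le\beta$.*

*Proof.* Fix $k$, and let $k_1,\dots,k_m$ be its descendants at distance exactly $L$. The nodes above them define a multilinear map $\Psi$ with
$$u_k=\Psi(u_{k_1},\dots,u_{k_m}),\qquad u_k^{(L)}=\Psi(e_1,\dots,e_1).$$
Let $p_i$ be the unit vector along $u_{k_i}^{(L)}$. For $I\subseteq[m]$ and $\alpha\in[w]^I$, obtain $p^{I,\alpha}$ from $p=(p_1,\dots,p_m)$ by replacing $p_i$ with $e_{\alpha_i}$ for $i\in I$. Consider the events
$$\sin\angle(\Psi(p),u_k^{(L)})\le Kd\theta,\qquad \sum_{|I|=1,\ \alpha}\frac{|\Psi(p^{I,\alpha})\wedge\Psi(p)|}{|\Psi(p)|^2}\le Kdw\theta,\tag{1}$$
$$\sum_{I\ne\emptyset,\ \alpha}\Lambda^{-|I|}\frac{|\Psi(p^{I,\alpha})|}{|\Psi(p)|}\le K.\tag{2}$$
They involve only labels in $B(k,2L)$.

Suppose first that the values of these labels are independent Gaussians. Then $p$ is independent of $\Psi$. Given the messages entering from the side, the nodes on a path act as independent Gaussian matrices, up to scalars. Changing one input at a time and using Lemma 8, the left sides in (1) have means at most $d\theta$ and $dw\theta$.

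For (2), the paths from the inputs in $I$ to $k$ split into fewer than $2|I|$ unbranched segments. Where two segments merge, the ratios of norms multiply and are independent. Each segment multiplies the expected ratio by at most $5w$. So the left side of (2) has mean at most $(1+25w^3/\Lambda)^m-1\le2$.

By Markov's inequality and Lemma 7, events (1) and (2) fail for the actual labels with probability $O(1/\sqrt K)$.

Assume that they hold at every node, and argue by induction from the bottom. Each $u_{k_i}$ is a nonzero multiple of $p_i+\delta_i$ with $|\delta_i|\le2\beta$. Expand $\Psi(p+\delta)$ by multilinearity. By (2), the terms of degree one in $\delta$ have total norm at most $2\beta\Lambda K|\Psi(p)|$. The higher terms have total norm at most $4\beta^2\Lambda^2K|\Psi(p)|$. Hence $|\Psi(p+\delta)|\ge|\Psi(p)|/2>0$, and (1) gives
$$\sin\angle(u_k,u_k^{(L)})\le Kd\theta+2(2\beta Kdw\theta+4\beta^2\Lambda^2K)\le\beta.\qquad\square$$

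Fix a node $o$ and list the nodes as $k_1=o,k_2,\dots,k_d$ in order of distance from $o$. Put $S_j=\{k_1,\dots,k_j\}$ and define the *local polynomials*
$$q_j=f_{S_j\cap B(k_j,L)},\qquad q_j^-=f_{S_{j-1}\cap B(k_j,L)},\qquad q_1^-=1.$$
Let $f'=f_{B(o,4L)}$ and $j_0=|B(o,4L)|$.

**Lemma 10.** *At a Gaussian point, except with probability $\varepsilon^{12}$, both*
$$h_1=f\prod_{j\ge1}\frac{q_j^-}{q_j}\qquad\text{and}\qquad h_2=\frac f{f'}\prod_{j>j_0}\frac{q_j^-}{q_j}$$
*lie within $1/4$ of $1$. In particular, $f\not\equiv0$.*

*Proof.* For $j\ge2$ let $u$ be the message of $S_{j-1}$ towards $k_j$. Let $y$ be $X_{k_j}$ with its other indices fixed to $1$. Then
$$\frac{f_{S_j}}{f_{S_{j-1}}}=\frac{u\cdot y}{u\cdot e_1},\qquad \frac{q_j}{q_j^-}=\frac{u^{(L)}\cdot y}{u^{(L)}\cdot e_1}.$$
For independent Gaussian labels, the direction of $u^{(L)}$ is uniform and independent of $y$. By Lemma 7, its normalized products with $y$ and $e_1$ therefore have modulus at least $1/K$, except with probability $O(\sqrt w/K)$. By Lemma 9 the two ratios then agree up to a relative error $5\beta K\le1/(10d)$. Multiply over $j$. The total failure probability is $O(d^2/\sqrt K)$. □

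### 4.2 Nearby roots have nearby normals

The next lemma holds for every squarefree form.

**Lemma 11.** *Let $F$ be a squarefree form of degree at most $D$. Let $t_i$ be the zeros of $F(a+tb)$, and let $\rho_i=\nabla F/(\nabla F\,b)$ at $a+t_ib$. Then*
$$\mathbb E\sum_{i\ne j,\ |t_i-t_j|\le r}|\rho_i-\rho_j|^2\le nD^2r^2 .$$

*Proof.* Fix generic values for $b$ and for all coordinates of $a$ except $s=a_m$. Write $p(s,t)=F(a+tb)$. Away from finitely many $s$, the differences $t_i-t_j$ are locally holomorphic in $s$, with derivative $-(\rho_i-\rho_j)_m$. By the area formula,
$$\int\sum_{i\ne j,\ |t_i-t_j|\le r}|(\rho_i-\rho_j)_m|^2\,d^2s=\int_{|z|\le r}\nu(z)\,d^2z,$$
where $\nu(z)$ counts the triples $(s,t_i,t_j)$ at which $t_i-t_j$ equals $z$ and has nonzero derivative.

Each such triple gives an isolated solution of $p(s,t)=p(s,t+z)=0$. So $\nu(z)\le D^2$ by Bézout's theorem. The density of $s$ is at most $1/\pi$. Summing over $m$ proves the lemma. □

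**Proposition 12 (Localization).** *Except with probability $\varepsilon$, a random line has the following properties.*

1. *The normal at each root of $f$ is within $\varepsilon$ of $W(k,L)$ for some node $k$.*
2. *There is a partial matching between the roots of $f$ and those of $f'$ in which matched points, and matched normals, are within $\varepsilon$ of each other. Every unmatched root of either polynomial has its normal within $\varepsilon$ of $W(k,L)$ for some $k\notin B(o,4L)$.*

*Proof.* The polynomials $f,f',q_j,q_j^-$ have total degree at most $D=4d^2$. Let $F$ be the squarefree part of their product, and let $r=\varepsilon^4$. A *cluster* is a connected component of the union of the discs of radius $r$ about the zeros of $F(a+tb)$. Its diameter is at most $2Dr$.

By unitary invariance of $(a,b)$, the expected number of zeros with $|t|>1/\varepsilon$ is at most $D\varepsilon^2$. Assume there are none, and that $|a|,|b|\le1/\varepsilon$.

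By Lemma 11, except with probability $16nD^4\varepsilon^4$, any two zeros in a cluster satisfy $|\rho_i-\rho_j|\le\varepsilon^2/2$. Since $|\rho_i|\ge1/|b|$, their normals are within $\varepsilon$. So are their points $x(t)$.

Call $t$ *bad* if $|t|\le1/\varepsilon+2$ and the conclusion of Lemma 10 fails at $x(t)$. The bad set has expected area $O(\varepsilon^{10})$. Except with probability $O(D^2\varepsilon^2)$, it contains no disc of radius $r/20D$.

Let $h$ be $h_1$ or $h_2$. It is homogeneous of degree zero, so on the line it is a rational function of $t$. Let $t_0$ be on the boundary of a cluster. On the disc of radius $r/20D$ about $t_0$ we have $|h'/h|\le2D/r$, and this disc contains a point that is not bad. Hence $|h(t_0)-1|<1/2$. By the argument principle, $h$ has equally many zeros and poles in each cluster.

Taking $h=h_1$, a cluster containing a zero of $f$ contains a zero of some $q_j$. The normals of $q_j$ and $q_j^-$ lie in $W(k_j,L)$, which proves (1).

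Now take $h=h_2$. If a cluster contains no zero of any $q_jq_j^-$ with $j>j_0$, it has equally many zeros of $f$ and $f'$, and we match them. The roots in the other clusters are left unmatched. This proves (2). □

### 4.3 Comparison with orthonormal labels

Let $A$ be the matrix whose rows are the labels of $f'$. Then $AA^T=I+E$ with $\|E\|_F\le M\mu$. Let $f^\circ$ be the same circuit with the orthonormal labels $J=(I+E)^{-1/2}A$.

Let $\Pi_k$ be the orthogonal projector onto the labels of $f^\circ$ at $k$. For $k\in B(o,3L)$ it is within $O(M\mu)$ of the projector onto $V_k$. Let $\Pi$ be the projector onto $W(o,3L)$.

A *$\kappa$-filter at $o$*, for $\kappa\ge1$, is a phase-invariant $\kappa$-Lipschitz function $\chi(g)\in[0,1]$ that vanishes when $|g\Pi|\le3M\mu$.

**Proposition 13.** *Let $\chi$ be a $\kappa$-filter at $o$. Let $\varphi=\chi(g)|gv|^2$ with $|v|\le1$, or $\varphi=\chi(g)|gCx|^2$ with $\|C\|_F\le1$. Then*
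$$|\langle\varphi\rangle_f-\langle\varphi\rangle_{f^\circ}|=O(\kappa M^2\mu).$$

*Proof.* On the whole line $|Cx|^2\le|Ca|^2+|Cb|^2$, and the right side has bounded moments.

Unit vectors in the spans of two disjoint sets of at most $M$ labels have inner product at most $2M\mu$. So $\chi$ vanishes at the unmatched roots of Proposition 12. It follows that $|\langle\varphi\rangle_f-\langle\varphi\rangle_{f'}|=O(\kappa d\sqrt\varepsilon)$.

Next, $f'(x)=f^\circ(Rx)$, where $R=I+J^T((I+E)^{1/2}-I)J$ and $\|R-I\|_F\le M\mu$. A root $(x,g)$ of $f'$ corresponds to a root $(Rx,g^\circ)$ of $f^\circ$ on the line given by $(Ra,Rb)$, with $|g-g^\circ|=O(M\mu)$. There are at most $M$ roots, so passing to these changes the average by $O(\kappa M^2\mu)$. Finally, by Lemma 7, replacing $(Ra,Rb)$ with $(a,b)$ costs $O(M^2\mu)$. □

We now compute in $f^\circ$. Put $D^\circ=\langle g^*g\rangle_{f^\circ}$ and $Q(C)=\langle|gCx|^2\rangle_{f^\circ}$. For real symmetric $P$ put
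$$Q^\circ(P)=Q(P)+\operatorname{tr}\big(P(I/w-D^\circ)P\big).$$

**Lemma 14.** *In the circuit $f^\circ$ the following hold.*

1. $D^\circ=\sum_k w^{-\deg k}\,\Pi_k$.
2. *For each leaf $i$, $Q(C)\ge\|\Pi_iC(I-\Pi_i)\|_F^2/2w$.*
3. *Let $\mathcal L$ be the span of the projectors $\Pi_i$ of the leaves. Then $Q^\circ$ vanishes on $\mathcal L$, and $Q^\circ(P)\ge M^{-O(1)}\operatorname{dist}(P,\mathcal L)^2$ in Frobenius norm.*

*Proof.* Two kinds of unitary maps preserve the distribution of the roots. A *phase* multiplies one tensor by a complex number of modulus one. A *gauge* applies a unitary matrix at one end of an edge and its inverse at the other.

The Kac–Rice formula [AW09] gives
$$\langle\varphi\rangle_{f^\circ}=\pi\,\mathbb E_x\big[\varphi\,|\nabla f^\circ|^2\,\delta(f^\circ)\big].$$
Write $f^\circ=\gamma_k\cdot X_k$, where $\gamma_k$ is the tensor product of the messages entering $k$. Given the other tensors, $f^\circ$ has density $1/(\pi|\gamma_k|^2)$ at zero. Therefore
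$$\langle|g\Pi_k|^2\varphi\rangle_{f^\circ}=\mathbb E_k\varphi.\tag{3}$$
Under $\mathbb E_k$, all coordinates other than $X_k$ are independent Gaussians, and $X_k$ is Gaussian on the hyperplane $\gamma_k\cdot X_k=0$.

(1) Phases make $D^\circ$ block diagonal. Under $\mathbb E_k$ the incoming messages have independent uniform directions. So (3) gives the $k$-th block.

(2) The phase at $i$ makes $C'=\Pi_iC(I-\Pi_i)$ orthogonal to $C-C'$ with respect to $Q$. It thus suffices to bound $Q(C')$.

Regard the tensor at the neighbour of $i$ as a $w\times w'$ matrix $X$, where $w'\in\{w,w^2\}$. The direction of $\gamma_i$ is $u=Xp/|Xp|$, where $p$ is a unit vector independent of $X$ with $\mathbb Epp^*=I/w'$. Write $C'x=C_1(X)+C_2(z)$, where $z$ denotes the remaining coordinates. By (3), and by the phase of $X$,
$$Q(C')=\mathbb E|u\cdot C_1(X)|^2+\mathbb E|u\cdot C_2(z)|^2.$$
The vector $u$ is uniform and independent of $z$, so the second term is $\|C_2\|_F^2/w$. Given $p$, the matrix $X(I-pp^*)$ is centred and independent of $Xp$. So the first term is at least
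$$\frac1w\,\mathbb E|C_1(X(I-pp^*))|^2=\frac1w\Big(1-\frac1{w'}\Big)\|C_1\|_F^2 .$$

(3) At a root, $g\Pi_ix$ is a multiple of $f^\circ(x)=0$. Together with (1), this shows that $Q^\circ$ vanishes on $\mathcal L$.

Let $Q^\circ(P)=s^2$. By (1), $I/w-D^\circ$ is zero on the leaf spaces and at least $1/2w$ on their orthogonal complement. Combining this with (2), $P$ is within $M^{O(1)}s$ of $P'=\sum_{i\text{ leaf}}\Pi_iP\Pi_i$. Since $Q(C)\le2M\|C\|_F^2$, we get $Q(P')\le M^{O(1)}s^2$.

Let $P_i$ be the traceless part of the $i$-th block of $P'$. Gauges on the edge at $i$ average $P_i$ to zero and fix $P'-P_i$. So (3) gives
$$Q(P')\ge Q(P_i)=\mathbb E\big(|uP_i|^2-|uP_iu^*|^2\big)=\frac{\|P_i\|_F^2}{w+1},$$
where $u$ is a uniform unit row vector. Hence every block of $P'$ is within $M^{O(1)}s$ of a scalar. □

## 5 Leaf Space Reconstruction

### 5.1 The algorithm

**Theorem 15.** *Given a blackbox for an $M^{-c}$-incoherent tree circuit over $\mathbb Q$ with at least three nodes, algorithm LSR outputs, with high probability and in polynomial time, exactly the set $\{V_i: i\text{ a leaf}\}$.*

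Put $\mu=M^{-c}$ and $\eta_j=\mu^{1/3^j}$. As $c$ is large, we have $M^{O(1)}\sqrt{\eta_j}\le\eta_{j+1}$ for $j\le5$, and $M^{O(1)}\eta_6\ll1$.

> **Algorithm LSR.** Sample polynomially many lines. For each normal $g_0$ found, perform the following steps using fresh lines. Output the distinct spaces obtained.
>
> **LSR-1.** Let $\chi(g)=\operatorname{ramp}(|\langle g,g_0\rangle|/\eta_1)$. Estimate $\operatorname{Re}\langle\chi\,g^*g\rangle_f$. Let $W$ be the span of the eigenvectors with eigenvalue at least $1/2w$.
>
> **LSR-2.** Let $\chi'(g)=\operatorname{ramp}(|g\Pi_W|/\eta_2)$. On real symmetric matrices $P$ supported on $W$, estimate the quadratic form
> $$\widehat Q(P)=\big\langle\chi'\cdot(|gPx|^2-|gP|^2)\big\rangle_f+\|P\|_F^2/w.$$
> Let $\mathcal N$ be the span of its eigenvectors with eigenvalue at most $\eta_3$.
>
> **LSR-3.** Repeat polynomially many times. Draw a real Gaussian $P\in\mathcal N$, discarding it if $\|P\|_F>M^2$. Look for groups of exactly $w$ eigenvalues that have diameter at most $M^{-4}$ and are at distance at least $M^{-3}$ from $0$ and from all other eigenvalues. Record their eigenspaces.
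>
> **LSR-4.** Make each recorded space exact, using Lemma 18.

### 5.2 Approximating the leaf spaces

With high probability, every line sampled at the start satisfies Proposition 12(1). For a given $g_0$, choose $o$ such that $g_0$ is within $\varepsilon$ of $W(o,L)$, and use the notation of Section 4.3. We say that $g_0$ *sees* a leaf $i$ if its projection onto $V_i$ has norm at least $1/M$. This forces $i\in B(o,L)$.

**Lemma 16. Correctness of step LSR-1.** *Each leaf is seen by some normal of a random line with probability at least $1/2d$. For every $g_0$ we have $\|(I-\Pi)\Pi_W\|=O(w\eta_1)$, and so $\dim W\le M$. If $g_0$ sees $i$, then $\|(I-\Pi_W)\Pi_i\|\le\eta_2$.*

*Proof.* For the first claim, apply Proposition 13 at $o=i$ to $\operatorname{ramp}(M|g\Pi_{V_i}|)\,|g\Pi_i|^2$. For $f^\circ$, the average without the filter is $1$ by Lemma 14(1), and the filter removes $O(1/M)$. So the average for $f$ is at least $1/2$. A line has $d$ roots, and the claim follows.

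Let $\widehat D$ be the estimate in LSR-1, accurate to $\eta_1$. If a normal near $W(k,L)$ has $\chi(g)>0$, then $B(k,L)$ meets $B(o,L)$. Such a normal is within $\varepsilon$ of $W(o,3L)$. Hence $\|(I-\Pi)\widehat D\|=O(\eta_1)$, which gives the second claim.

Suppose that $g_0$ sees $i$, and put $\alpha=\langle g\Pi_i,g_0\Pi_i\rangle$. In $f^\circ$, a random phase at $i$ makes $|\langle g,g_0\rangle|\le2\eta_1$ with probability $O(\eta_1/|\alpha|)$. Under a random gauge on the edge at $i$, the mean of $1/|\alpha|$ is $O(M\sqrt w/|g\Pi_i|)$. Therefore
$$\langle(1-\chi)|g\Pi_i|^2\rangle_{f^\circ}\le M^{O(1)}\eta_1.$$
The matrix $\langle(1-\chi)g^*g\rangle_{f^\circ}$ is positive semidefinite and has norm at most $1$. So its product with $\Pi_i$ has norm at most $M^{O(1)}\sqrt{\eta_1}$.

Since $\chi$ is a $(1/\eta_1)$-filter at $o$, Proposition 13 and Lemma 14(1) give $\|(\widehat D-I/w)\Pi_i\|\le M^{O(1)}\sqrt{\eta_1}$. On $W^\perp$ the eigenvalues of $\widehat D$ are below $1/2w$. The last claim follows. □

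**Lemma 17. Correctness of steps LSR-2 and LSR-3.** *Every recorded space is within $\eta_5$ of a leaf space. If $g_0$ sees $i$, then each draw records a space within $\eta_5$ of $V_i$ with probability at least $1/2$.*

*Proof.* By Lemma 16, $\chi'$ is a $(1/\eta_2)$-filter at $o$. In $f^\circ$, removing this filter changes the form by at most $M^{O(1)}\eta_2^2\|P\|_F^2$. So Proposition 13 gives
$$|\widehat Q(P)-Q^\circ(P)|\le\eta_2\|P\|_F^2.$$
By Lemma 14(3), every unit element of $\mathcal N$ is within $\eta_4$ of $\mathcal L$. A matrix drawn in LSR-3 therefore has the form
$$P=\sum_j\lambda_j\Pi_j+O(M^2\eta_4),\qquad\lambda_j=\langle P,\Pi_j\rangle/w,$$
where $j$ runs over the leaves of $f^\circ$.

By Weyl's inequality, a recorded group corresponds to a single $\lambda_j$. By the Davis–Kahan theorem, its eigenspace is within $M^{O(1)}\eta_4$ of the range of $\Pi_j$. This eigenspace lies in $W$, so $j\in B(o,3L)$. Hence $j$ is a leaf of $\mathcal T$, and not one created by the truncation.

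Suppose that $g_0$ sees $i$. Then $\Pi_W\Pi_i\Pi_W$ is within $M^{O(1)}\eta_2$ of $\Pi_i$, and $\widehat Q$ is at most $M^{O(1)}\eta_2$ on it. All eigenvalues of $\widehat Q$ are at least $-\eta_2$. So
$$\operatorname{dist}(\Pi_i,\mathcal N)\le M^{O(1)}\sqrt{\eta_2/\eta_3}\le\eta_4.$$
Consequently $\lambda_i$, and each $\lambda_i-\lambda_j$ with $j\ne i$, is a real Gaussian of variance at least $1/2w$. There are at most $M$ of these. With probability at least $1/2$ they all exceed $2M^{-3}$ in absolute value and $\|P\|_F\le M^2$. The group of $\lambda_i$ is then recorded. □

### 5.3 From approximate to exact

**Lemma 18. Correctness of step LSR-4.** *Given a space within $\eta_5$ of a leaf space $V_i$, we can compute $V_i$ exactly in randomized polynomial time.*

*Proof.* Make a rational orthogonal change of coordinates, so that $x=(y,z)$ and the $w$ coordinates $y$ span a space within $2\eta_5$ of $V_i$. The labels at $i$ are then $G(y+\Theta z)$, where $GG^T=I+O(\eta_5)$ and $\|\Theta\|_F\le\eta_6$. Every other label is $\alpha_ey+\beta_ez$ with $|\alpha_e|=O(\eta_5)$.

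The matrix $\Theta$ is rational and has polynomial bit length. It suffices to approximate it to polynomially many bits and round by continued fractions.

We maintain $\widetilde\Theta$ and $\sigma\le1$ such that $\Delta=(\Theta-\widetilde\Theta)/\sigma$ satisfies $\|\Delta\|_F\le\eta_6$. Initially $\widetilde\Theta=0$ and $\sigma=1$. Consider
$$f_1(y,z)=f(\sigma y-\widetilde\Theta z,\ z).$$
Up to the factor $\sigma$, its labels at $i$ are $G(y+\Delta z)$. Its other labels are $\sigma\alpha_ey+(\beta_e-\alpha_e\widetilde\Theta)z$. So $f_1$ is $O(\eta_6)$-incoherent, uniformly in $\sigma$.

Apply Section 4 to $f_1$ with $o=i$. Let $g_y$ be the first $w$ coordinates of $g$. Then $\chi=\operatorname{ramp}(M^2|g_y|)$ is an $M^2$-filter at $i$. For real matrices $Z$ define
$$\operatorname{Loss}(Z)=\big\langle\chi\,|g_y(y+Zz)|^2\big\rangle_{f_1}.$$

*The loss is strongly convex.* Its quadratic part is $\langle\chi|gCx|^2\rangle_{f_1}$, where $Cx=(Zz,0)$. Let $\|Z\|_F=1$. Passing to $f_1^\circ$ costs $M^{O(1)}\eta_6$, and removing the filter then costs $O(M^{-3})$. Also $\Pi_i$ is within $M^{O(1)}\eta_6$ of the projector onto $y$. By Lemma 14(2), the quadratic part is at least $1/4w$.

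*The loss is small at $\Delta$.* Consider a root of the truncation $f_1'$. Let $\gamma$ be the gradient with respect to the values of the labels, so that $|\gamma|\le2|\nabla f_1'|$. We have
$$\gamma_iG(y+\Delta z)=0,\qquad \nabla_yf_1'=\gamma_iG+\sigma\sum_{e\text{ not at }i}\gamma_e\alpha_e .$$
Hence $|g_y(y+\Delta z)|\le M^{O(1)}\eta_5\,|y+\Delta z|$. On a line satisfying Proposition 12, each root of $f_1$ with $\chi>0$ is matched to one of these at most $M$ roots. It follows that $\operatorname{Loss}(\Delta)\le M^{O(1)}\eta_5^2$.

The loss is nonnegative, so its minimizer is within $M^{O(1)}\eta_5$ of $\Delta$. By estimating the coefficients of the loss we find $Z$ with $\|Z-\Delta\|_F\le\eta_6/2$. Replace $(\widetilde\Theta,\sigma)$ by $(\widetilde\Theta+\sigma Z,\sigma/2)$. This preserves the invariant and gains one bit. □

Lemmas 16, 17 and 18 prove Theorem 15.

## 6 The Circuit Reconstruction algorithm

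Let the circuit be $M^{-c-1}$-incoherent. We first run LSR and root $\mathcal T$ at one of the leaves found. A *branch* is a non-root node together with its descendants.

A branch is *known* if we have a circuit on it that computes its message, up to a change of basis on its top edge. In the algebra below, such a change is absorbed into the tensor of the parent. Initially the non-root leaves are known. We show how to add one node at a time.

### 6.1 Nondegeneracy

For a set $Z$ of at most six nodes, let $H_Z$ be the space on which all their labels vanish. The other labels remain $M^{-c}$-incoherent on $H_Z$. By Lemma 10, the message of a connected set disjoint from $Z$ is not identically zero on $H_Z$.

Suppose that an identity holds on $H_Z$ and is homogeneous in the tensor of each node of $Z'\setminus Z$, where $Z\subseteq Z'$ and $|Z'|\le6$. Substitute $x_0+tx_1$, with $x_0\in H_{Z'}$ and $x_1\in H_Z$, and take the lowest power of $t$. The labels in $Z'$ are linearly independent. So the identity still holds when the tensors in $Z'\setminus Z$ are arbitrary and the others are evaluated at $x_0$. We call this *freeing* those nodes.

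**Lemma 19.** *Let $|Z|\le5$. Let $S$ be one of the two components of $\mathcal T$ minus an edge, and let $u$ be its message.*

1. *If $S\cap Z=\emptyset$, the coordinates of $u$ are linearly independent on $H_Z$.*
2. *If $i\in S$ is a leaf and $S\cap Z\subseteq\{i\}$, then $u=X_iP$ for a polynomial matrix $P$ with $\det P\not\equiv0$ on $H_Z$.*

*Proof.* (1) Free the node of $S$ at the removed edge. Its incoming messages are nonzero, so $u$ becomes arbitrary.

(2) Take $P$ to be the product, along the path from $i$, of the tensors contracted with the messages entering from the side. Freeing a node on the path makes its factor arbitrary. So no factor has identically zero determinant. □

### 6.2 Adding a node

Assume that fewer than $d-2$ nodes lie in known branches. Take one maximal known branch $S$, or two of them, $S$ and $S'$. We write the formulas for two; for one, omit the primed terms.

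Choose leaves $i\in S$ and $i'\in S'$, and put $H=H_{\{i,i'\}}$. Write $f=F(u,u')$, where $u,u'$ are the known messages and $F$ is the contraction of the rest of the tree. For $x\in H$, the coefficient of $t^2$ in $f(x+tz)$ (of $t$, for one branch) is
$$F(x)\big(X_i(z)P(x),\ X_{i'}(z)P'(x)\big).$$
We obtain $P(x)$ and $P'(x)$ by differentiating the known messages. They are invertible for generic $x\in H$ by Lemma 19. With interpolation, this gives a blackbox for each entry $F_\alpha$ on $H$.

Each $F_\alpha$ is a tree circuit on $\mathcal T\setminus(S\cup S')$, in which the removed edges are contracted with nonzero real vectors. After scaling these to unit length, each new label is a unit combination of at most $w^2$ old ones. So $F_\alpha$, composed with the orthogonal projection onto $H$, is $3w^2M^{-c-1}$-incoherent. In particular it is $M^{-c}$-incoherent.

**Lemma 20.** *We can find a node $k$ outside the known branches whose child branches are all known. For these branches we can also compute the space $H'=H\cap\{X_k=0\}$.*

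*Proof.* First try each maximal known branch alone. Its parent becomes a leaf of the remaining tree exactly when it has degree two. If this never happens, all the parents have degree three, and we try each pair. A new leaf then appears exactly when the two branches have the same parent. A lowest unknown node shows that one of these tests succeeds.

In every test the remaining tree has at least three nodes, because fewer than $d-2$ nodes are known. So Theorem 15 lists exactly its leaf spaces. Since the old leaf spaces are known, we can detect and identify a new one. For the entry $F_\alpha$, the new space is the span of the labels $X_k[\alpha,\cdot]$ on $H$. Taking all $\alpha$ gives $H'$. □

**Lemma 21.** *The branch at $k$ can be made known in randomized polynomial time.*

*Proof.* Let $s$ be the message entering $k$ from above. For $x\in H'$ and $z\in H$,
$$\partial_zF_\alpha(x)=\sum_jX_k(z)[\alpha,j]\,s_j(x).\tag{4}$$
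By Lemma 19(1), the values of $s$ at $w$ random points of $H'$ form a basis. In this basis, (4) gives the restriction of $X_k$ to $H$. It then also determines $s(x)$ for every $x\in H'$.

For $x\in H'$ and arbitrary $z$, the coefficient of $t^3$ in $f(x+tz)$ (of $t^2$, for one branch) is
$$X_k(z)\big(X_i(z)P(x),\ X_{i'}(z)P'(x),\ s(x)\big).\tag{5}$$
Find a tensor $Y$ of linear forms that agrees with $X_k$ on $H$ and gives the same values in (5). These conditions are linear in $Y$, so polynomially many random evaluations suffice to impose them [Kay11].

We claim that $Y$ computes the correct message. Since $Y-X_k$ vanishes on $H$, it equals $C(v)+C'(v')$, where $v=X_i$, $v'=X_{i'}$, and $C,C'$ are linear. Separating degrees in $v$ and $v'$ in (5) gives
$$C(v)\big(vP(x),\ v'P'(x),\ s(x)\big)=0\qquad\text{for all }v,v'\text{ and all }x\in H'.$$
Free the parent of $k$. The third argument becomes arbitrary, and so is the second, by Lemma 19(2).

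If $S=\{i\}$, the identity now says that $C(v)(u,\cdot,\cdot)=0$. Otherwise, free the top node of $S$ as well. For $v\ne0$ the first argument then becomes arbitrary, so $C=0$. In both cases $C$ contributes nothing to the message. The same holds for $C'$, so $Y(u,u',\cdot)=X_k(u,u',\cdot)$. □

### 6.3 Putting everything together

*Proof of Theorem 4.* Apply Lemmas 20 and 21 until $d-2$ nodes are known. Only the root and its neighbour remain. The leaf space of the root is known, and $f$ is linear in the tensor of the neighbour. One more linear system therefore completes the circuit.

Bit lengths do not accumulate. The basis on each edge consists of values of an original message at random points of an original space $H_Z$. We draw these points as small integer combinations of a canonical basis of $H_Z$. So all bases, blackboxes and linear systems have polynomial bit length. □

*Proof of Theorem 1.* Divide the coefficient vectors by the square root of their expected squared length, and let $\mu=M^{-c-1}$. Each coefficient is at most $\sqrt3$ standard deviations in absolute value. By Hoeffding's inequality, $\mu$-incoherence fails with probability at most
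$$2(dw^3)^2e^{-\Omega(n\mu^2)}.$$
This is below $e^{-\sqrt n}$ when $n\ge M^{4c+8}$. Apply Theorem 4. □

*Proof of Corollary 2.* It suffices to show that balls of radius $R=4L$ have $L^{O(1)}$ nodes. For a path this is clear.

A uniformly random binary tree is a Galton–Watson tree, with zero or two children equally likely, conditioned on having $d$ nodes. For odd $d$ this event has probability $\Omega(d^{-3/2})$.

Before conditioning, let $Y_r$ count the nodes in generations $0$ to $r$. Put $\lambda=1/(100R^2)$ and $\phi_r=\mathbb Ee^{\lambda Y_r}$. Then
$$\phi_{r+1}=e^\lambda(1+\phi_r^2)/2,$$
and induction gives $\phi_r\le1+3(r+1)\lambda$ for $r\le R$.

Apply Markov's inequality and a union bound over the first $d$ nodes in preorder, and then condition. With probability $1-O(1/nd)$, every node has $O(R^2\log nd)$ descendants within distance $R$. A ball of radius $R$ is covered by $R+1$ such sets. □

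## 7 Conclusion

Over the rationals, the number of variables needed to reconstruct a random tree circuit is governed by its local size, and only logarithmically by its total size. Two questions remain open. The first is whether few variables suffice on the complete binary tree, where our argument gives no localization. The second is whether an algorithm polynomial in the width exists over finite fields, where there are no magnitudes to exploit.
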